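# FEATURE SELECTION WITH SMALL SAMPLES: A SHORT PROOF OF THE FUNDAMENTAL LIMIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper revisits the recovery of $r$ relevant features among $m$ candidates from $L$ training sequences, each containing $n=o(m)$ samples of an unknown anomaly. Huang and Meyn identified a quantity $f(L,n,r,m)$ that determines when recovery is possible. We give a short, self-contained proof of both parts of their theorem:

(i) If $f\to0$, every algorithm fails. The proof is one second-moment identity and the Cauchy–Schwarz inequality.

(ii) If $f\to\infty$, it suffices to record whether each feature occurs in each half of each sequence. The resulting statistic has a mean that is exactly a sum of squares, so no asymptotic expansion is needed.

***Index Terms***— Feature selection, composite hypothesis testing, small sample, sample splitting, strong converse

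## 1. INTRODUCTION

An anomaly detector may monitor many features of which only a few respond to anomalies. How much training data is needed to find them? Huang and Meyn [1] answered this question for a known null distribution and training sequences much shorter than the number of features. Their answer is Theorem 1 below.

Their hardness argument reduces selection to a binary composite test, invokes Le Cam's convex hull lemma, and bounds the distance between two mixtures, each taken over both locations and signs. Their achievability argument expands the moments of a three-valued count statistic and controls its moment-generating function through a twisted distribution. The distance bound and the moment expansions [1, Lemmas 3 and 4] are stated there without proof.

The contribution of this paper is a complete proof that needs none of these steps:

(i) Hardness result: We run the algorithm on data from a single product distribution and pick a candidate set that it rarely outputs. By Cauchy–Schwarz, that output remains rare when it is the correct answer.

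(ii) Achievability result: We multiply two independent, identically distributed, centered indicators. Each moment of the product is the square of a moment of one factor.

### 1.1. Related work

The closest work is [1], and we know of no other proof of its theorem. We keep two of its ideas: perturbing two features with an independent sign in each sequence, and thresholding a bounded statistic with the help of Chernoff and union bounds.

The other ingredients are also known. Second moments of random-sign mixtures are used for uniformity testing by Paninski [2], following a method associated with Ingster. Our Cauchy–Schwarz step is an elementary form of the chi-square analogue of Fano's inequality; see [3, Theorem 2.6], [4] and [5]. Sample splitting is classical in the estimation of quadratic functionals [6], and occurrence indicators are used to estimate small probabilities in [7]. Our contribution is to combine these devices for the present problem. No result from these papers is assumed.

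A Gaussian counterpart of the problem, group variable selection, is treated in [8]. The papers [9, 10] consider few samples from each of many distributions, but concern testing rather than recovery of features.

## 2. MODEL AND DEFINITIONS

### 2.1. Null and alternative distributions

We use the model of [1]. The features are the elements of $[m]=\{1,\dots,m\}$, and $\pi$ is a known distribution on $[m]$. For $A\subseteq[m]$, write $d_A(\mu,\pi)=\sum_{j\in A}|\mu(j)-\pi(j)|$. There is an unknown set $\mathcal S$ of $r$ relevant features, and the alternative distributions form an unknown subset of

$$\{\mu:\ d_{\mathcal S}(\mu,\pi)\ge\varepsilon,\ \ d_{[m]\setminus\mathcal S}(\mu,\pi)=0\}.\tag{1}$$

### 2.2. Feature selection

The training data are $L$ independent sequences. The $l$th sequence $Y_1^{(l)},\dots,Y_n^{(l)}$ is i.i.d. with an unknown marginal $\mu^{(l)}$ in (1). All quantities are indexed by $m$, and, as in [1], $L,n,r\to\infty$ as $m\to\infty$.

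An algorithm $\psi$ maps the data to a subset of $[m]$, and may use $\pi$, $\varepsilon$ and $r$. It is *asymptotically consistent* if $\mathsf P\{\psi=\mathcal S\}\to1$ for every choice of $\mathcal S$ and $\{\mu^{(l)}\}$ that meets the assumptions below.

## 3. MAIN RESULTS

Put $\delta=\varepsilon/r$. The three assumptions are those of [1].

**Assumption 1.** $n=o(m)$ and $\limsup r/m<1$.

**Assumption 2.** For some constants $c_1,c_2>0$ and all $j,l$, we have $c_2/m\le\pi(j)\le c_1/m$ and $\mu^{(l)}(j)\le c_1/m$.

**Assumption 3.** The ratio $\eta/\delta$ stays bounded away from $0$ and $\infty$, where

$$\eta:=\min_{j\in\mathcal S}\frac1L\sum_{l=1}^L|\mu^{(l)}(j)-\pi(j)|.$$

Since $\pi$ has total mass one and each term of $d_{\mathcal S}(\mu^{(l)},\pi)$ is at most $c_1/m$,

$$c_2\le1\le c_1,\qquad \delta\le c_1/m.\tag{2}$$

**Theorem 1** (Huang and Meyn [1]). *Under Assumptions 1–3, let*

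$$f=\frac{n^2\varepsilon^4L}{(r/m)^4m^2\log m}=\frac{Ln^2m^2\delta^4}{\log m}.$$

(i) *If $f\to\infty$, some feature selection algorithm is asymptotically consistent.*

(ii) *If $f\to0$, none is.*

The proof gives somewhat more:

(i) The algorithm uses none of $\varepsilon,r,\eta,c_1,c_2$, and its error probability is eventually at most $2/m$.

(ii) When $f\to0$, the worst-case probability of success is at most $m^{-1/2+o(1)}$. This holds for every $\pi$ and $\varepsilon$ allowed by the assumptions.

## 4. PROOF OF THE HARDNESS RESULT

We fix $r-1$ relevant features and hide the last one. Set

$$\gamma=\frac{c_2\delta}{4c_1},$$

so that $\gamma\le c_2/(4m)$ by (2). The fixed features are supplied by moving mass $\varepsilon/2$ from one set to another.

**Lemma 1.** *For large $m$, there are a set $\mathcal T$ of $r-1$ features and a distribution $\nu\le3c_1/m$, equal to $\pi$ outside $\mathcal T$, such that $d_{\mathcal T}(\nu,\pi)=\varepsilon$ and $|\nu(j)-\pi(j)|\ge2\gamma$ for all $j\in\mathcal T$.*

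*Proof.* Take any $\mathcal S$ and $\mu^{(1)}$ as in the assumptions. Let $A=\{j:\mu^{(1)}(j)<\pi(j)\}$ and $B=\mathcal S\setminus A$. In passing from $\pi$ to $\mu^{(1)}$, mass at least $\varepsilon/2$ moves from $A$ to $B$. Hence $\pi(A)\ge\varepsilon/2$ and $c_1|B|/m\ge\varepsilon/2$.

Delete one feature, from $B$ if $|B|\ge2$ and from $A$ otherwise. Afterwards,

$$\pi(A)\ge\varepsilon/2,\qquad c_1|B|/m\ge\varepsilon/4,\tag{3}$$

because in the second case $\pi(A)\ge c_2(r-2)/m\ge c_1/m\ge\varepsilon/2$ for large $r$. Put $\mathcal T=A\cup B$ and

$$\nu(j)=\pi(j)-\frac{\varepsilon\,\pi(j)}{2\pi(A)}\mathbb I\{j\in A\}+\frac{\varepsilon}{2|B|}\mathbb I\{j\in B\}.$$

By (3), $0\le\nu\le3c_1/m$. On $\mathcal T$, each change has size at least $c_2\varepsilon/(2c_1r)=2\gamma$, and the sizes sum to $\varepsilon$. □

Fix $b\in\mathcal T$ with $\nu(b)>\pi(b)$. For $y\notin\mathcal T$ and $z=\pm1$, define

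$$\mathcal S_y=\mathcal T\cup\{y\},\qquad \mu_{y,z}(j)=\nu(j)+z\gamma\big(\mathbb I\{j=y\}-\mathbb I\{j=b\}\big).$$

Each $\mu_{y,z}$ is a distribution bounded by $4c_1/m$ and equal to $\pi$ outside $\mathcal S_y$. It differs from $\pi$ by exactly $\gamma$ at $y$ and by at least $\gamma$ at each point of $\mathcal T$. Also, $d_{\mathcal S_y}(\mu_{y,z},\pi)=\varepsilon+\gamma-z\gamma\ge\varepsilon$. Thus, for any signs $z_1,\dots,z_L$, the marginals $\mu^{(l)}=\mu_{y,z_l}$ satisfy (1) and Assumptions 1–3, with relevant set $\mathcal S_y$, upper constant $4c_1$, and $\eta=\gamma$.

Let $\mathsf P_y$ be the law of the data when these signs are independent and uniform. Let $\mathsf Q$ be the law under which all $nL$ samples are i.i.d. from $\nu$. Since $\nu(y),\nu(b)\ge c_2/m$, the likelihood ratio $R_y=d\mathsf P_y/d\mathsf Q$ exists.

**Lemma 2.** $\mathsf E_{\mathsf Q}[R_y^2]\le m^f$.

*Proof.* Summing over the support of $\nu$, we have

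$$\sum_j\frac{\mu_{y,z}(j)\mu_{y,z'}(j)}{\nu(j)}=1+zz'\rho,\qquad \rho:=\frac{\gamma^2}{\nu(y)}+\frac{\gamma^2}{\nu(b)}.$$

By (2), $\rho\le2m\gamma^2/c_2\le\min\{1,m\delta^2\}$. The ratio $R_y$ is the product over $l$ of the factors

$$\frac12\sum_{z=\pm1}\prod_{i=1}^n\frac{\mu_{y,z}(Y_i^{(l)})}{\nu(Y_i^{(l)})}.$$

Squaring and using independence under $\mathsf Q$ gives

$$\mathsf E_{\mathsf Q}[R_y^2]=\Big(\frac{(1+\rho)^n+(1-\rho)^n}{2}\Big)^L\le\cosh(n\rho)^L\le e^{Ln^2\rho^2/2}\le m^f.\qquad\square$$

*Proof of Theorem 1(ii).* Let $\psi$ be any algorithm. The $m-r+1$ events $\{\psi=\mathcal S_y\}$ are disjoint, so one of them has $\mathsf Q$-probability at most $1/(m-r+1)$. For that $y$, Cauchy–Schwarz and Lemma 2 give

$$\mathsf P_y\{\psi=\mathcal S_y\}=\mathsf E_{\mathsf Q}\big[R_y\,\mathbb I\{\psi=\mathcal S_y\}\big]\le\sqrt{\frac{m^f}{m-r+1}}.$$

The left side is an average over signs, so the bound also holds for some fixed $z_1,\dots,z_L$. When $f\to0$, the right side is $m^{-1/2+o(1)}$ by Assumption 1. Hence $\psi$ is not consistent. □

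## 5. A SPLIT-SAMPLE SELECTION ALGORITHM

Let $k=\lfloor n/2\rfloor$ and $h(p)=1-(1-p)^k$. Let $U_j^{(l)}$ indicate that feature $j$ occurs among the first $k$ samples of sequence $l$, and let $V_j^{(l)}$ indicate that it occurs among the next $k$. These are independent Bernoulli variables with mean $h(\mu^{(l)}(j))$. Define

$$g_j^{(l)}=\big(U_j^{(l)}-h(\pi(j))\big)\big(V_j^{(l)}-h(\pi(j))\big),\qquad g_j=\sum_{l=1}^Lg_j^{(l)}.$$

The algorithm is

$$\psi=\{j:\ g_j\ge\tau\pi(j)\},\qquad\tau=3n\sqrt{L\log m}.\tag{4}$$

We first compute the mean of $g_j$ and then bound its fluctuations.

**Lemma 3.** *For $j\notin\mathcal S$, $\mathsf E[g_j]=0$. For large $m$ and all $j\in\mathcal S$, $\mathsf E[g_j]\ge Ln^2\eta^2/16$.*

*Proof.* Independence of the two halves gives

$$\mathsf E[g_j]=\sum_{l=1}^L\big(h(\mu^{(l)}(j))-h(\pi(j))\big)^2,\tag{5}$$

which vanishes for $j\notin\mathcal S$. Since $n=o(m)$, for large $m$ we have $h'(p)\ge k(1-kp)\ge n/4$ on $[0,c_1/m]$. For $j\in\mathcal S$, Cauchy–Schwarz then yields

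$$\mathsf E[g_j]\ge\frac{n^2}{16}\sum_{l=1}^L\big(\mu^{(l)}(j)-\pi(j)\big)^2\ge\frac{Ln^2\eta^2}{16}.\qquad\square$$

Write $p_j=\max\{\pi(j),\mu^{(1)}(j),\dots,\mu^{(L)}(j)\}$, so that $c_2/m\le p_j\le c_1/m$.

**Lemma 4.** *If $f\ge c_1^4/c_2^2$, then $\mathsf P\{|g_j-\mathsf E[g_j]|\ge\tau p_j\}\le2/m^2$ for every $j$.*

*Proof.* Each factor of $g_j^{(l)}$ lies in $[-1,1]$. Its second moment is therefore at most its mean absolute value, which is at most $2h(p_j)\le np_j$. Hence

$$|g_j^{(l)}|\le1,\qquad\mathsf E[(g_j^{(l)})^2]\le n^2p_j^2.$$

Take $\theta=\pm\sqrt{\log m/(Ln^2p_j^2)}$. By (2), $\theta^2=m^2\delta^4/(p_j^2f)\le c_1^4/(c_2^2f)\le1$. As in the usual proof of Bernstein's inequality, apply $e^x\le1+x+x^2$ for $|x|\le1$, followed by $1+x\le e^x$:

$$\mathsf E[e^{\theta g_j}]\le\prod_{l=1}^L\big(1+\theta\mathsf E[g_j^{(l)}]+\theta^2n^2p_j^2\big)\le m\,e^{\theta\mathsf E[g_j]}.$$

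Since $|\theta|\tau p_j=3\log m$, Markov's inequality bounds each tail by $m\cdot m^{-3}$. □

*Proof of Theorem 1(i).* For large $m$, Lemma 4 and the union bound show that, with probability at least $1-2/m$,

$$|g_j-\mathsf E[g_j]|<\tau p_j\quad\text{for all }j.$$

Suppose this event occurs. If $j\notin\mathcal S$, then $\mathsf E[g_j]=0$ and $p_j=\pi(j)$, so (4) rejects $j$. If $j\in\mathcal S$, Lemma 3 gives

$$\frac{\mathsf E[g_j]}{\tau p_j}\ge\frac{(\eta/\delta)^2\sqrt f}{48c_1}.$$

The right side does not depend on $j$ and tends to infinity. Once it exceeds $2$, we have $g_j>\tau p_j\ge\tau\pi(j)$, so (4) selects $j$. Thus $\psi=\mathcal S$. □

## 6. CONCLUSIONS AND DISCUSSION

Both parts of the Huang–Meyn theorem follow from exact moment identities and elementary inequalities. We close with two comments, neither of which is needed for the proof.

The exactness of (5) matters for weak signals. The mean in [1, Lemma 4] is given up to a remainder $O(n^3/m^3)$, while the signal is of order $n^2\delta^2$. The theorem allows the first of these orders to dominate, for example when $n\sim m^{1/2}$, $\delta=m^{-3/2}$ and $L$ is large. Identity (5) has no remainder, so this range needs no separate treatment.

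Lemma 1 serves only to cover every admissible $\pi$ and $\varepsilon$. For the family built around the uniform distribution in [1], one can skip it and run the same argument with the pair $(2y,2y-1)$ in place of $(y,b)$. For general $\pi$, enlarging $c_1$, as Assumption 2 permits, is unavoidable. To see this, let $\pi$ equal $3/(2m)$ on $m/5$ features, $1/(2m)$ on $3m/10$ features, and $11/(10m)$ on the rest. Take $r=m/2$ and $\varepsilon=3/5$. If $\mu\le3/(2m)$, then moving mass $\varepsilon/2$ within $r$ features forces $\mathcal S$ to be the union of the first two groups, so it is known without any data.

## 7. REFERENCES

[1] D. Huang and S. Meyn, "Feature selection for composite hypothesis testing with small samples: Fundamental limits and algorithms," in *Proc. IEEE ICASSP*, 2012.

[2] L. Paninski, "A coincidence-based test for uniformity given very sparsely sampled discrete data," *IEEE Transactions on Information Theory*, vol. 54, no. 10, pp. 4750–4755, 2008.

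[3] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[4] A. Guntuboyina, "Lower bounds for the minimax risk using $f$-divergences and applications," arXiv:1002.0042.

[5] R. Venkataramanan and O. Johnson, "A strong converse bound for multiple hypothesis testing, with applications to high-dimensional estimation," arXiv:1706.04410.

[6] P. J. Bickel and Y. Ritov, "Estimating integrated squared density derivatives: Sharp best order of convergence estimates," *Sankhyā, Series A*, vol. 50, pp. 381–393, 1988.

[7] Y. Liu, A. T. Suresh, F. Yu, S. Kumar, and M. Riley, "Learning discrete distributions: User vs item-level privacy," arXiv:2007.13660.

[8] C. Butucea, E. Mammen, M. Ndaoud, and A. B. Tsybakov, "Variable selection, monotone likelihood ratio and group sparsity," arXiv:2112.15042.

[9] M. Aliakbarpour and S. Silwal, "Testing properties of multiple distributions with few samples," arXiv:1911.07324.

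[10] S. Garg, C. Pabbaraju, K. Shiragur, and G. Valiant, "Testing with non-identically distributed samples," arXiv:2311.11194.
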